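\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1.}}

\begin{document}
\title[A capacity criterion for impulsive stabilization]{A capacity criterion for Mittag-Leffler stabilization of Hilfer fractional systems by non-instantaneous impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the schedules on which non-instantaneous impulses can stabilize a Hilfer fractional system of order $0<\mu<1$ whose lower bound stays at the initial time, so that the system remembers its whole past. Stability is meant in the Mittag-Leffler sense, uniformly in the initial time. The vector fields are globally Lipschitz on $\R^n$ and vanish at the origin. The answer depends on one number, a lower density of the set of impulse times measured by a one-sided Riesz capacity. If it is positive, every such system is stabilized by impulses computed from the vector field and the past trajectory. If it is zero, no impulses stabilize an autonomous system that is not already stable. For scalar linear systems with nonnegative coefficient and a fixed, sufficiently large overshoot, the same number gives the largest attainable improvement of the rate, up to constant factors. Examples include stabilizing schedules of finite total duration.
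\end{abstract}
\maketitle

\section{Introduction}
A dose of a drug, a voltage pulse or a clamp on a viscoelastic sample acts for a short but positive time. Hern\'andez and O'Regan \cite{HO} modeled such actions as non-instantaneous impulses: the state is prescribed on a sequence of intervals and obeys a differential equation in between. When the equation is fractional, one has to decide what the system remembers after an impulse. The lower bound of the derivative can be moved to the end of each impulse, or it can be left at the initial time. The two conventions are compared by Agarwal \textit{et al.}\ \cite{AHO} and, for instantaneous impulses, by Webb \cite{Webb}.

Mittag-Leffler stability was introduced by Li \textit{et al.}\ \cite{LCP} and was studied for impulsive systems by Stamova \cite{Sta}. Raghavan \textit{et al.}\ \cite{RSZ} considered the Hilfer derivative, which contains those of Riemann-Liouville and Caputo. They move the lower bound at each impulse and give Lyapunov conditions for a bound by a product of Mittag-Leffler functions. Khalid \cite{Kha} showed that such restarts turn algebraic decay into exponential decay. With a moving lower bound, a single impulse that sets the state to zero ends the motion, however short it is.

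A material with memory need not forget its past when it is clamped. For a fixed lower bound, Sahijwani \textit{et al.}\ \cite{SSH} treated existence and controllability on a bounded interval, and \cite{Hal} gives a sufficient condition for Mittag-Leffler stability of pantograph systems under intermittent control. To our knowledge, no necessary and sufficient condition on the times of action has been given. The question is how frequent and how long the impulses must be in order to stabilize a system that keeps its memory.

The present work answers this question for globally Lipschitz systems on $\R^n$ with an equilibrium at the origin, with stability required uniformly in the initial time. Let $F$ be the set of impulse times, and put
\begin{equation}\label{density}
d_r(F)=\frac1r\inf_{s\ge0}\Cp\big(F\cap[s,s+r]\big),\qquad d(F)=\sup_{r>0}d_r(F).
\end{equation}
Here $\Cp$ is the capacity of Definition \ref{def:cap}, which gives an interval of length $\varepsilon$ the value $\varepsilon^{1-\mu}/\Gamma(2-\mu)$. We call $d(F)$ the \emph{capacity density}. If $d(F)>0$, then every system is stabilized by a sampled feedback that uses the vector field and the past trajectory (Theorem \ref{thm:A}). If $d(F)=0$, then an autonomous system can be stabilized only if it is stable without impulses (Theorem \ref{thm:B}). Thus a schedule that stabilizes one unstable autonomous system stabilizes all systems. No dwell time, lower bound on the durations or smallness of the Lipschitz constant is assumed. Theorems \ref{thm:C} and \ref{thm:D} show that $d(F)$ also measures the size of the stabilizing effect.

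Several ideas come from other fields. The capacity is that of the stable subordinator \cite{Ber}. The criterion is modeled on the capacitary description of the bottom of the Dirichlet spectrum \cite{MS} and on the role of thick sets in the control of the heat equation \cite{EV,WWZZ}. Approximation by data prescribed on an interval or an open set is a known nonlocal effect \cite{Buc,DSV}, and its derivation from unique continuation by duality follows \cite{GSU}. Here the impulse intervals may shrink to a set of measure zero, and the vector field acts between them. For this reason we prove a unique continuation lemma from an accumulation point of zeros, in the manner of Hartman and Wintner \cite{HW}; related results for other nonlocal operators are in \cite{FF,BG}. Weak limits of schedules are used for intermittent damping in \cite{HST}, and the passage from bounded coefficients to a nonlinearity by a fixed point is as in \cite{Zua}.

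The paper is arranged as follows. Section 2 collects the notions needed later. Section 3 defines mild solutions and proves a comparison lemma. Section 4 defines stabilizability, gives examples and proves the main lemmas. Section 5 shows that positive capacity density is sufficient, and Section 6 shows that it is necessary.

\section{Essential notions}
Throughout, $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. The Euclidean norm and the corresponding matrix norm are written $\|\cdot\|$. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

For $\alpha>0$ let $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ if $t>0$ and $k_\alpha(t)=0$ otherwise. The fractional integral is $I_b^\alpha f(t)=\int_b^tk_\alpha(t-s)f(s)\,ds$, and $I_b^0$ is the identity. The Hilfer derivative \cite{Hil} is $D_\tau^{\mu,\nu}=I_\tau^{\lambda-\mu}\frac{d}{dt}I_\tau^{1-\lambda}$. If $(t-\tau)^{1-\lambda}x(t)\to x_0$ as $t\downarrow\tau$ and $I^{1-\lambda}_\tau x$ is absolutely continuous, then
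\begin{equation}\label{hilfer}
D_\tau^{\mu,\nu}x=\frac{d}{dt}I_\tau^{1-\mu}\big[x-x_0(\cdot-\tau)^{\lambda-1}\big].
\end{equation}
As usual, \eqref{hilfer} is taken as the definition for less regular $x$.

With $E_{\mu,\lambda}(z)=\sum_{j\ge0}z^j/\Gamma(\mu j+\lambda)$, put, for $t>0$ and $\gamma\in\R$,
\[
W_\gamma(t)=t^{\lambda-1}E_{\mu,\lambda}(-\gamma t^\mu),\qquad Q_\gamma(t)=t^{\mu-1}E_{\mu,\mu}(-\gamma t^\mu),\qquad Q=Q_1 .
\]
These functions are zero for $t\le0$. In convolutions, functions are extended by zero to the left of the interval under consideration.

\begin{proposition}[\cite{GKMR,Sch}]\label{prop:ML}
\begin{enumerate}[\rm(1)]
\item The Laplace transforms of $W_\gamma$ and $Q_\gamma$ are $s^{\mu-\lambda}/(s^\mu+\gamma)$ and $1/(s^\mu+\gamma)$. In particular $Q=k_\mu-k_\mu*Q$, and for locally integrable $x,f$ the equation $x=x_0(\cdot-\tau)^{\lambda-1}+I_\tau^\mu f$ is equivalent to
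\[
x=\Gamma(\lambda)x_0W_\gamma(\cdot-\tau)+Q_\gamma*(f+\gamma x).
\]
\item For $\gamma\ge0$, the functions $W_\gamma,Q_\gamma$ are positive, nonincreasing and convex on $(0,\infty)$, with $W_\gamma\le k_\lambda$ and $Q_\gamma\le k_\mu$. Moreover $Q(t)=\int_0^\infty e^{-zt}\omega(z)\,dz$ with $\omega$ continuous and positive on $(0,\infty)$.
\item For $z\ge0$, $E_{\mu,\lambda}(-z)\asymp(1+z)^{-1}$ if $\nu>0$, and $E_{\mu,\mu}(-z)\asymp(1+z)^{-2}$. The product $t^{1+\mu}Q(t)$ has a positive limit as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{corollary}
For $\gamma\ge0$, $0<s\le t$, $T>0$ and $j\ge1$, with $C$ depending only on $\mu,\nu$,
\begin{gather}
W_\gamma(s)\le C(t/s)^{1+\mu}W_\gamma(t),\label{doubling}\\
\sum_{l=1}^{j}(j+1-l)^{-1-\mu}W_\gamma(lT)\le CW_\gamma(jT).\label{sum}
\end{gather}
\end{corollary}
\begin{proof}
Part (3) gives \eqref{doubling}. Then \eqref{sum} follows from $\frac{j}{l(j+1-l)}\le\frac1l+\frac1{j+1-l}$.
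\end{proof}

Gronwall's inequality is used in the following form. If $z\ge0$ is integrable on $(b,b+R)$ and $z\le z_0+LI_b^\mu z$, then iteration gives $z\le\sum_{j\ge0}L^jI_b^{j\mu}z_0$. Hence $\|z\|_{L^p}\le E_{\mu,1}(LR^\mu)\|z_0\|_{L^p}$ for $p=1,\infty$.

\begin{definition}\label{def:cap}
Let $S\subset\R$ be a finite union of bounded intervals. A bounded measurable $\rho\ge0$ is \emph{admissible} for $S$ if it vanishes off $S$ and $k_\mu*\rho\le1$ on $\R$. The \emph{capacity} $\Cp(S)$ is the supremum of $\int\rho$ over admissible $\rho$.
\end{definition}

The capacity is monotone, subadditive and translation invariant, and $\Cp(rS)=r^{1-\mu}\Cp(S)$. Since $k_{1-\mu}*k_\mu=k_1$, an admissible $\rho$ for $[0,\varepsilon]$ has $\int\rho\le\int_0^\varepsilon k_{1-\mu}$. Truncations of $k_{1-\mu}1_{[0,\varepsilon]}$ are admissible, so
\begin{equation}\label{interval}
\Cp([0,\varepsilon])=\varepsilon^{1-\mu}/\Gamma(2-\mu).
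\end{equation}

\begin{lemma}\label{lem:eq}
Let $S$ be, up to finitely many points, the union of intervals $(b_l,b_l']$ with $b_1<b_1'<b_2<\dots<b_N'$. There is $\rho_S\ge0$, vanishing off $S$, such that $\int\rho_S\le\Cp(S)$ and $U=k_\mu*\rho_S$ satisfies $U\le1$ on $\R$ and $U=1$ on each $(b_l,b_l']$.
\end{lemma}
\begin{proof}
Suppose $\rho_S$ has been defined to the left of $b=b_l$, and let $P\le1$ be the convolution of this part with $k_\mu$. Then $P$ is smooth and nonincreasing on $[b,\infty)$. On $(b,b_l']$ put
\[
\rho_S=(1-P(b))\,k_{1-\mu}(\cdot-b)+I_b^{1-\mu}(-P')\ge0 .
\]
Then $I_b^\mu\rho_S=1-P$ there. The new convolution equals $P$ up to $b$, equals $1$ on $(b,b_l']$ and decreases afterwards. This defines $\rho_S$ by induction. Its truncations are admissible, which bounds its integral.
\end{proof}

\section{Mild solution with unchanged lower bound of the Hilfer fractional derivative}
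A \emph{schedule} is a sequence $0=t_0<p_0<t_1<p_1<\cdots$ tending to infinity. It is identified with the set of impulse times $F=\bigcup_{i\ge0}(p_i,t_{i+1}]$. An \emph{initial time} is any $\tau\in\bigcup_{j\ge0}[t_j,p_j)$. If $\tau\in[t_j,p_j)$, then $(\tau,p_j]$ is the \emph{first gap}, and the intervals $(t_i,p_i]$ with $i>j$ are the \emph{later gaps}. The system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&D_\tau^{\mu,\nu}x(t)=g(t,x(t)),&&t>\tau,\ t\notin F,\\
&x(t)=\phi_i(t),&&t\in(p_i,t_{i+1}],\ i\ge j,\\
&\textstyle\lim_{t\downarrow\tau}(t-\tau)^{1-\lambda}x(t)=x_0 .
\end{aligned}\right.
\end{equation}
The impulses $\phi_i$ are bounded measurable functions. They may be produced by any rule, for instance by $x(t)=\phi_i(t,x(t),x(p_i-0))$ as in \cite{RSZ}. The following condition is assumed throughout.

\begin{condition}\label{cond}
The function $g:[0,\infty)\times\R^n\to\R^n$ is continuous, $g(t,0)=0$, and $\|g(t,y)-g(t,y')\|\le L\|y-y'\|$ for all $t,y,y'$.
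\end{condition}

Splitting the integral in \eqref{hilfer} at $t_i$ gives $D^{\mu,\nu}_\tau x=\frac{d}{dt}I^{1-\mu}_{t_i}x-h_i[x]$ for $t>t_i$, where
\begin{equation}\label{memory}
h_i[x](t)=\frac{\mu}{\Gamma(1-\mu)}\int_\tau^{t_i}\frac{x(s)\,ds}{(t-s)^{1+\mu}}+\frac{\Gamma(\lambda)}{\Gamma(\lambda-\mu)}\,x_0(t-\tau)^{\lambda-\mu-1}.
\end{equation}
The last term is zero if $\nu=0$. A memory term of this kind appears in \cite{SSH} for the Riemann-Liouville derivative.

\begin{definition}
A \emph{mild solution from $(\tau,x_0)$} is a measurable $x:(\tau,\infty)\to\R^n$, with $(t-\tau)^{1-\lambda}x(t)$ bounded on bounded intervals, such that
\[
x=\begin{cases}x_0(\cdot-\tau)^{\lambda-1}+I_\tau^\mu g(\cdot,x)&\text{on the first gap},\\
I_{t_i}^\mu\big(g(\cdot,x)+h_i[x]\big)&\text{on each later gap }(t_i,p_i].\end{cases}
\]
Its values on $F$ are its \emph{impulses}. The \emph{free solution} $\xi$ is the solution of $\xi=x_0(\cdot-\tau)^{\lambda-1}+I_\tau^\mu g(\cdot,\xi)$ on all of $(\tau,\infty)$.
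\end{definition}

Since $h_i[x](t)=O((t-t_i)^{-\mu})$, the function $I^\mu_{t_i}h_i[x]$ is bounded on the gap. Successive approximation, gap by gap, shows that given impulses determine exactly one mild solution. It is continuous on each gap.

\begin{lemma}\label{lem:force}
Let $x=x_0(\cdot-\tau)^{\lambda-1}+I_\tau^\mu f$, where $f$ is integrable and $(t-\tau)^{1-\lambda}x(t)$ is bounded on bounded intervals. Then $x=I_{t_i}^\mu(f+h_i[x])$ almost everywhere on each later gap. In particular, if $f=g(\cdot,x)$ on the gaps, then $x$ is a mild solution.
\end{lemma}
\begin{proof}
We have $I_\tau^{1-\mu}[x-x_0(\cdot-\tau)^{\lambda-1}]=I^1_\tau f$. For $t\ge t_i$ the left side is the sum of $I_{t_i}^{1-\mu}x$, which tends to zero as $t\downarrow t_i$, and a continuous function with derivative $-h_i[x]$. Hence $I_{t_i}^{1-\mu}x=I_{t_i}^1(f+h_i[x])$, and $I_{t_i}^{1-\mu}$ is injective. If $f=g(\cdot,x)$ on the gap, both sides of the resulting identity are continuous there.
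\end{proof}

\begin{lemma}\label{lem:comp}
Suppose $g(t,y)\cdot y\le a\|y\|^2$ for all $t,y$, with $a\ge0$, and let $x$ be a mild solution from $(\tau,x_0)$. Let $v=v_0(\cdot-\tau)^{\lambda-1}+I_\tau^\mu f$ be a scalar function as in Lemma \ref{lem:force}, continuous on the gaps, with $v_0\ge\|x_0\|$. If $f\ge av$ on a gap $(b,p_i]$ and $\|x\|\le v$ on $(\tau,b]$, then $\|x\|\le v$ on $(b,p_i]$.
\end{lemma}
\begin{proof}
Let $\beta>0$, and take convolutions from $b$. On a later gap, Proposition \ref{prop:ML} and Lemma \ref{lem:force} give
\[
x=Q_\beta*\big(\beta x+g(\cdot,x)+h_i[x]\big),\qquad v\ge Q_\beta*\big((\beta+a)v+h_i[v]\big),
\]
and $\|h_i[x]\|\le h_i[v]$ by \eqref{memory}. On the first gap, the terms with $h_i$ are replaced by $\Gamma(\lambda)x_0W_\beta(\cdot-\tau)$ and $\Gamma(\lambda)v_0W_\beta(\cdot-\tau)$. Expanding the square shows that $\|\beta y+g(t,y)\|\le(\beta+a+\frac{L^2}{2\beta})\|y\|$. So in both cases $z=(\|x\|-v)_+$ satisfies
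\[
z\le Q_\beta*\Big((\beta+a)z+\frac{L^2}{2\beta}\|x\|\Big).
\]
The Laplace transform shows that $\sum_{l\ge0}(\beta+a)^lQ_\beta^{*(l+1)}=Q_{-a}$. Iteration therefore gives $z\le\frac{L^2}{2\beta}Q_{-a}*\|x\|$. Now let $\beta\to\infty$.
\end{proof}

\section{Stability Analysis}
The bound below is the generalized Mittag-Leffler bound of \cite[Definition 4.1]{RSZ} with exponent one. As in \cite[Definition 4.2]{RSZ}, the same constants must serve for every initial time.

\begin{definition}\label{def:stab}
The system \eqref{sys} is \emph{Mittag-Leffler stabilizable on $F$}, with overshoot $M>0$ and rate $\gamma>0$, if for every initial time $\tau$ and every $x_0$ some mild solution satisfies
\begin{equation}\label{ML}
\|x(t)\|\le M\|x_0\|\,(t-\tau)^{\lambda-1}E_{\mu,\lambda}\big(-\gamma(t-\tau)^\mu\big),\qquad t>\tau .
\end{equation}
It is \emph{stable without impulses} if the free solutions satisfy \eqref{ML} for some $M,\gamma>0$.
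\end{definition}

The definition places no restriction on how the impulses are chosen, so a necessary condition for it applies to every impulse law.

\begin{remark}\label{rem:scale}
The substitution $t=rt'$ replaces $F$, $g$, $\gamma$, $x_0$ by $F/r$, $r^\mu g$, $r^\mu\gamma$, $r^{\lambda-1}x_0$, and leaves $M$ unchanged. Also $d_1(F/r)=r^\mu d_r(F)$ and $d(F/r)=r^\mu d(F)$.
\end{remark}

\begin{example}
Let $t_i=iP$ and $t_{i+1}-p_i=\varepsilon\le P/2$. Then $d_r(F)=0$ for $r\le P/2$. An interval of length $r>P/2$ meets at most $5r/P$ impulse intervals, and an interval of length $2P$ contains one. By \eqref{interval},
\[
\frac{\varepsilon^{1-\mu}}{2P}\le\Gamma(2-\mu)\,d(F)\le\frac{5\varepsilon^{1-\mu}}{P}.
\]
For short impulses this is much larger than the fraction $\varepsilon/P$ of time that they occupy, at a fixed period $P$.
\end{example}

\begin{example}\label{ex:power}
Let $p_i=(i+1)^\alpha$ and $t_{i+1}-p_i=\frac\alpha2(i+2)^{-\beta}$, where $0<\alpha\le1$ and $\beta\ge1-\alpha$. Then
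\[
d(F)>0\quad\text{if and only if}\quad\beta(1-\mu)\le1-\alpha .
\]
Indeed, for large $s$ put $N=s^{(1-\alpha)/\alpha}$ and $\varepsilon=s^{-\beta/\alpha}$. Subadditivity gives $\Cp(F\cap[s,s+r])\le C_rN\varepsilon^{1-\mu}$, which proves necessity. Conversely, $[s,s+3]$ contains $\asymp N$ impulse intervals of length $\asymp\varepsilon$, whose left ends have spacing $\asymp1/N$. Their union $S$ satisfies
\[
k_\mu*1_S\le C\Big(\varepsilon^\mu+\varepsilon\sum_{1\le l\le CN}(l/N)^{\mu-1}\Big)\le C(\varepsilon^\mu+N\varepsilon).
\]
Hence $\Cp(S)\ge C^{-1}\min(N\varepsilon^{1-\mu},1)$. Every interval $[s,s+3]$ with $s\ge0$ contains an impulse interval, so bounded $s$ cause no difficulty.

If $\alpha<\mu$ and $1<\beta\le\frac{1-\alpha}{1-\mu}$, then $d(F)>0$ although $F$ has finite measure. If $\alpha=1$ and $\beta>0$, then $d(F)=0$ although there is one impulse per unit time.
\end{example}

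\subsection{For intervals of small capacity}
The following lemma shows that bounded impulses on a set of small capacity have little effect.

\begin{lemma}\label{lem:small}
There is $\kappa_0>0$, depending only on $\mu,\nu$, with the following property. Let $R,M>0$, $s\ge0$, and suppose that $\kappa=\Cp(F\cap[s,s+R+1])\le\kappa_0$. Then there is an initial time $\tau\in(s,s+1)$ such that every mild solution from $(\tau,x_0)$ with $\|x(t)\|\le M\|x_0\|k_\lambda(t-\tau)$ on $(\tau,\tau+R]$ satisfies
\[
\int_\tau^{\tau+R}\|x-\xi\|\,dt\le C\kappa\|x_0\|.
\]
Here $\xi$ is the free solution, and $C$ depends only on $\mu,\nu,L,M,R$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:eq} to $S=F\cap[s,s+R+1]$, and put $V(\tau)=\int_\tau^\infty(t-\tau)^{\lambda-1}\rho_S(t)\,dt$. By Fubini's theorem, $\int_s^{s+1}(U+V)\le C_1\kappa$ with $C_1=1/\Gamma(1+\mu)+1/\lambda$. So there is $\tau\in(s,s+1)$, different from all $t_i$ and $p_i$, with $U(\tau)+V(\tau)\le C_1\kappa$. Take $\kappa_0=1/(2C_1)$. Then $U(\tau)\le1/2$, so $\tau\notin F$ and $\tau$ is an initial time.

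Let $v=I_\tau^\mu[(\cdot-\tau)^{\lambda-1}\rho_S]$. The part of $\rho_S$ to the left of $\tau$ contributes at most $U(\tau)$ to $U(t)$ for $t>\tau$. Therefore
\[
v(t)\ge(t-\tau)^{\lambda-1}\big(U(t)-U(\tau)\big)\ge\tfrac12(t-\tau)^{\lambda-1},\qquad t\in F\cap(\tau,\tau+R].
\]
Put $z=x-x_0(\cdot-\tau)^{\lambda-1}-I_\tau^\mu g(\cdot,x)$. By Lemma \ref{lem:force} and linearity, $z$ is a mild solution from $(\tau,0)$ for the vector field zero. Also $\|z(t)\|\le C_2\|x_0\|(t-\tau)^{\lambda-1}$ on $(\tau,\tau+R]$. Thus $\|z\|\le2C_2\|x_0\|v$ on $F\cap(\tau,\tau+R]$, and Lemma \ref{lem:comp} with $a=0$ extends this bound to the gaps, one after another. Since
\[
\int_\tau^{\tau+R}v\le\frac{R^\mu\, V(\tau)}{\Gamma(1+\mu)}\qquad\text{and}\qquad\|x-\xi\|\le\|z\|+LI_\tau^\mu\|x-\xi\|,
\]
Gronwall's inequality in $L^1$ completes the proof.
\end{proof}

\subsection{For intervals of capacity bounded below}
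The aim is to choose the impulses in a time window so that the motion in that window leaves almost no memory. The first lemma is the unique continuation property on which this rests.

\begin{lemma}\label{lem:uc}
Let $\varphi\in C([0,\ell];\R^n)$, and let $f$ be measurable with $\|f\|\le L\|\varphi\|$. Suppose that
\[
\varphi(s)-\int_s^\ell k_\mu(t-s)f(t)\,dt
\]
is given by a convergent power series for small $s\ge0$. If $\varphi$ has a sequence of positive zeros tending to $0$, then $\varphi=0$ on $[0,s_*]$ for some $s_*>0$.
\end{lemma}
\begin{proof}
Choose $s_*\in(0,\ell)$ so that the series $\sum a_js^j$ represents the function on $[0,s_*]$ and $\|a_j\|\le A(2s_*)^{-j}$. For $0\le s<t$ we have $k_\mu(t-s)=\sum_{j\ge0}b_js^jt^{\mu-1-j}$, with $0<b_j\le C(j+1)^{-\mu}$. For a noninteger $\beta>0$ and all $s,t>0$, put
\[
R_\beta(s,t)=k_\mu(t-s)-\sum_{j<\beta}b_js^jt^{\mu-1-j}.
\]
Termwise integration over $t<s$ and over $t>s$ gives
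\begin{equation}\label{carleman}
\int_0^\infty|R_\beta(s,t)|\,t^{\beta-\mu}dt=C_\beta s^\beta,\qquad C_\beta=\sum_{j\ge0}\frac{b_j}{|j-\beta|}<\infty.
\end{equation}
Splitting the sum at $\beta/2$ and $2\beta$ shows that $C_\beta=O(\beta^{-\mu}\log\beta)$ as $\beta\to\infty$ through half-integers.

\step1 \emph{The function $\varphi$ vanishes to infinite order at $0$.} Suppose $\varphi(t)=O(t^{\beta-\mu})$. Then the integrals $\int_0^\ell t^{\mu-1-j}f(t)\,dt$ with $j<\beta$ converge, and
\begin{equation}\label{taylor}
\varphi(s)=P(s)+\sum_{j>\beta}a_js^j+\int_0^\ell R_\beta(s,t)f(t)\,dt,\qquad0<s\le s_*,
\end{equation}
where $P$ is a polynomial of degree less than $\beta$. The last two terms are $O(s^\beta)$ by \eqref{carleman}. If $P$ were nonzero, its lowest term would dominate, and $\varphi$ would have no small positive zeros. Hence $P=0$ and $\varphi(s)=O(s^\beta)$. Start from $\beta=\mu$ and increase $\beta$ in steps between $\mu/2$ and $\mu$, avoiding the integers. This shows that $\varphi(s)=O(s^\beta)$ for every $\beta$. Consequently \eqref{taylor} holds with $P=0$ for every noninteger $\beta>0$.

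\step2 \emph{The function $\varphi$ vanishes near $0$.} Let $\beta$ be a half-integer, and let $M_\beta=\sup_{0<s\le\ell}s^{-\beta}\|\varphi(s)\|$, which is finite. Then $\|f(t)\|\le L\ell^\mu M_\beta t^{\beta-\mu}$. Using \eqref{taylor} for $s\le s_*$ and the trivial bound for $s\ge s_*$, we get
\[
M_\beta\le\big(2A+\sup\|\varphi\|\big)s_*^{-\beta}+L\ell^\mu C_\beta M_\beta .
\]
For large $\beta$ the last term is at most $M_\beta/2$. So $\|\varphi(s)\|\le C(s/s_*)^\beta$ with $C$ independent of $\beta$. Let $\beta\to\infty$.
\end{proof}

Fix $r,\kappa>0$ and put $T=r+1$. Let $\mathcal M$ be the set of positive measures $m$ on $[0,r]$ with mass at least $\kappa$ and with $k_\mu*m\le1$ on $\R$. These measures have no atoms, and their mass is at most $1/k_\mu(T)$. Since $k_\mu$ is lower semicontinuous, $\mathcal M$ is weak-$*$ compact.

Put $K(t,s)=Q(t-s)/Q(t)$ and $K(\infty,s)=1$. By Proposition \ref{prop:ML},
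\begin{equation}\label{Kbound}
0<K(t,s)\le C(T-s)^{\mu-1},\qquad0\le s<T\le t\le\infty,
\end{equation}
and $t\mapsto K(t,\cdot)$ is continuous from the compact interval $[T,\infty]$ into both $L^1(0,T)$ and $C[0,r]$. Let $f$ be a vector measure on $[0,T]$ that is the sum of a bounded density and a measure on $[0,r]$. Its \emph{trace} is the function
\[
\Theta f(t)=\int K(t,s)\,f(ds),\qquad\Theta f\in C([T,\infty];\R^n).
\]
Thus $(Q*f)(t)=Q(t)\,\Theta f(t)$ for $T\le t<\infty$.

Given a bounded measurable matrix function $B$, a bounded measurable $h$, a measure $m\in\mathcal M$ and $c\in C([0,r];\R^n)$, consider
\begin{equation}\label{linear}
y=Q*f\ \text{ on }[0,T],\qquad f=(By+h)\,ds+c\,m .
\end{equation}
Since $\|Q*(cm)\|\le\sup\|c\|$, this problem has a unique bounded solution.

\begin{lemma}\label{lem:dense}
For fixed $B,h,m$, the traces $\Theta f$ obtained from \eqref{linear} as $c$ varies are dense in $C([T,\infty];\R^n)$.
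\end{lemma}
\begin{proof}
By linearity we may take $h=0$. Let $\psi$ be a finite vector measure on $[T,\infty]$ that annihilates all these traces. By the Hahn-Banach theorem it suffices to show that $\psi=0$.

\step1 \emph{The adjoint equation.} Put $\Psi(s)=\int K(t,s)\psi(dt)$. By Proposition \ref{prop:ML}(2), $Q$ is holomorphic for $\Re z>0$ with $|Q(z)|\le Q(\Re z)$. Hence $\Psi$ is analytic for $s<T$. In view of \eqref{Kbound}, successive approximation gives a solution of
\begin{equation}\label{adjoint}
\varphi(s)=\Psi(s)+\int_s^TQ(t-s)B(t)^\top\varphi(t)\,dt
\end{equation}
that is continuous on $[0,T)$ and is $O((T-s)^{\mu-1})$. By Fubini's theorem,
\[
0=\int\Theta f\cdot d\psi=\int\Psi\cdot df=\int\varphi\cdot df-\int_0^TB^\top\varphi\cdot y\,dt=\int\varphi\cdot c\,dm .
\]
As $c$ is arbitrary, $\varphi=0$ on the support of $m$. This support is uncountable, and only countably many of its points are isolated from the right. So it contains a point $s_0\le r$ that is the limit of a strictly decreasing sequence of zeros of $\varphi$.

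\step2 \emph{The function $\varphi$ vanishes on an interval.} Since $Q=k_\mu-k_\mu*Q$, equation \eqref{adjoint} gives
\[
\varphi(s)=\Psi(s)+\int_s^Tk_\mu(t-s)\Psi(t)\,dt+\int_s^Tk_\mu(t-s)\big(B(t)^\top\varphi(t)-\varphi(t)\big)dt .
\]
Fix $s_1\in(s_0,T)$. The parts of the two integrals over $(s_1,T)$ are analytic for $s<s_1$. So is
\[
\int_s^{s_1}k_\mu(t-s)\Psi(t)\,dt=(s_1-s)^\mu\int_0^1k_\mu(\theta)\Psi\big(s+\theta(s_1-s)\big)d\theta .
\]
Lemma \ref{lem:uc} therefore applies on $[s_0,s_1]$. It shows that $\varphi=0$ on $[s_0,s_2]$ for some $s_2\in(s_0,s_1)$.

\step3 \emph{The measure $\psi$ vanishes.} Extend $\psi$ to a finite measure $\tilde\psi$ on $[s_2,\infty]$ by giving it the density $QB^\top\varphi$ on $(s_2,T)$. By \eqref{adjoint},
\[
\int K(t,s)\,\tilde\psi(dt)=0
\]
for $s_0<s<s_2$, and hence by analyticity for all $s<s_2$. For $s\le0$ we have $K\le1$, so letting $s\to-\infty$ gives $\tilde\psi(\{\infty\})=0$. Now insert $Q(t-s)=\int_0^\infty e^{-z(t-s)}\omega(z)\,dz$. This yields
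\[
\int_0^\infty e^{zs}\omega(z)\Big(\int e^{-zt}\,\frac{\tilde\psi(dt)}{Q(t)}\Big)dz=0,\qquad s<0,
\]
where the double integral converges absolutely. Since $\omega>0$ and $1/Q$ grows polynomially, two applications of the uniqueness theorem for the Laplace transform give $\tilde\psi=0$.
\end{proof}

The next lemma makes this approximation uniform and extends it to nonlinear equations.

\begin{lemma}\label{lem:erase}
Given $L_1,\varepsilon>0$, there is $C_\varepsilon$, depending only on $\mu,n,L_1,r,\kappa,\varepsilon$, with the following property. Let $G$ satisfy Condition \ref{cond} with constant $L_1$, let $m\in\mathcal M$, and let $H$ be measurable on $[0,T]$ with $\eta=\sup\|H\|<\infty$. Then there is $c\in C([0,r];\R^n)$ such that the solution of
\begin{equation}\label{window}
x=H+Q*f\ \text{ on }[0,T],\qquad f=G(s,x)\,ds+c\,m,
\end{equation}
satisfies $\sup\|x\|\le C_\varepsilon\eta$ and $\sup\|\Theta f\|\le\varepsilon\eta$.
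\end{lemma}
\begin{proof}
If $\eta=0$, take $c=0$. Assume $\eta>0$. Let $\mathcal P$ be the set of triples $\pi=(B,h,m)$ with $\|B\|\le2L_1$ and $\|h\|\le2L_1$ almost everywhere, and $m\in\mathcal M$. With the weak-$*$ topologies it is a compact metrizable space. Write $\Theta(\pi,c)$ for the trace obtained from \eqref{linear}. It is affine in $c$.

\step1 \emph{For fixed $c$, the trace is continuous in $\pi$.} Let $\pi_l\to\pi$, with corresponding $y_l,f_l$. The $y_l$ are uniformly bounded by Gronwall's inequality, so the $f_l$ have bounded total variation. Translation is continuous in $L^1$, so the functions $y_l=Q*f_l$ form a relatively compact set in $L^1(0,T)$. Along a subsequence, $y_l\to y$ in $L^1$ and almost everywhere. Then $B_ly_l+h_l\to By+h$ weak-$*$ in $L^\infty$, and $y$ is the solution of \eqref{linear} for $\pi$. The functions $K(t,\cdot)$, $t\in[T,\infty]$, form a compact set in $L^1(0,T)$ and in $C[0,r]$. Hence the traces converge uniformly along the subsequence. The limit does not depend on the subsequence, which proves the claim.

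\step2 \emph{Finitely many controls suffice.} By Lemma \ref{lem:dense} and Step 1, the sets $\{\pi:\sup\|\Theta(\pi,c)\|<\varepsilon\}$ form an open cover of $\mathcal P$. Choose a finite subcover, given by $c_1,\dots,c_N$, and a continuous partition of unity $\chi_1,\dots,\chi_N$ subordinate to it. Since $\Theta$ is affine in $c$,
\begin{equation}\label{select}
\sup\Big\|\Theta\Big(\pi,\sum_l\chi_l(\pi)c_l\Big)\Big\|<\varepsilon\qquad\text{for all }\pi\in\mathcal P .
\end{equation}

\step3 \emph{The nonlinear equation.} For $\theta$ in the simplex $\{\theta\in\R^N:\theta_l\ge0,\ \sum\theta_l=1\}$, let $x^\theta$ solve \eqref{window} with $c=\eta\sum\theta_lc_l$. By Gronwall's inequality, $\sup\|x^\theta\|\le C_\varepsilon\eta$, and $x^\theta$ depends continuously on $\theta$ in the supremum norm. Put
\[
y^\theta=\frac{x^\theta-H}{\eta},\qquad h^\theta=\frac{G(\cdot,x^\theta)}{\eta\,(1+\|y^\theta\|^2)},\qquad B^\theta=h^\theta(y^\theta)^\top .
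\]
Then $B^\theta y^\theta+h^\theta=G(\cdot,x^\theta)/\eta$. Since $\|G(\cdot,x^\theta)\|\le L_1\eta(1+\|y^\theta\|)$, the triple $\pi^\theta=(B^\theta,h^\theta,m)$ lies in $\mathcal P$, and it depends continuously on $\theta$. Moreover $y^\theta$ solves \eqref{linear} for $\pi^\theta$ and the control $\sum\theta_lc_l$. By Brouwer's theorem there is $\theta$ with $\theta_l=\chi_l(\pi^\theta)$ for all $l$. For this $\theta$, \eqref{select} gives $\sup\|\Theta f\|\le\varepsilon\eta$.
\end{proof}

\section{Mittag-Leffler Stabilization on Schedules of Positive Capacity Density}
The main theorem of this section has no restriction on the size of the Lipschitz constant.

\begin{theorem}\label{thm:A}
Let Condition \ref{cond} hold, and let $d_r(F)>0$ for some $r>0$. Then the system \eqref{sys} is Mittag-Leffler stabilizable on $F$ with rate $1$ and with an overshoot depending only on $\mu,\nu,n,L,r,d_r(F)$.

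The impulses are given by a sampled feedback. With $T=r+1$, those in $(\tau+jT,\tau+(j+1)T]$ are determined by $g$, $F$, the initial data and the trajectory up to time $\tau+jT$.
\end{theorem}
\begin{proof}
Translate time so that $\tau=0$. Put $\kappa=rd_r(F)/2$, $G(t,y)=g(t,y)+y$, $L_1=L+1$ and $\Delta_j=(jT,(j+1)T]$. For $j\ge1$ choose $\rho_j$ admissible for $F\cap[jT,jT+r]$ with $\int\rho_j\ge\kappa$. After translation by $jT$, the measure $\rho_j\,ds$ belongs to $\mathcal M$. The number $\varepsilon>0$ is fixed in Step 3, and the constants $C,C_1,C_2$ do not depend on it.

\step1 \emph{The feedback.} We construct, window by window, a solution of
\begin{equation}\label{global}
x=\Gamma(\lambda)x_0W_1+Q*f,\qquad f=G(\cdot,x)+u,
\end{equation}
where $u$ is locally bounded and vanishes off $F$. On $\Delta_0$ take $u=0$. Suppose the solution is known up to time $jT$, where $j\ge1$, and put
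\[
H_j(t)=\Gamma(\lambda)x_0W_1(t)+\int_0^{jT}Q(t-s)f(s)\,ds,\qquad\eta_j=\sup_{\Delta_j}\|H_j\|.
\]
Since $f=x+D_0^{\mu,\nu}x$, the function $H_j$ is determined by the past trajectory. On $\Delta_j$, equation \eqref{global} is a translate of \eqref{window} with $H=H_j$. Lemma \ref{lem:erase} provides $c$, and we take $u=c(\cdot-jT)\rho_j$ on $\Delta_j$. Then
\begin{equation}\label{each}
\sup_{\Delta_j}\|x\|\le C_\varepsilon\eta_j,\qquad\Big\|\int_{\Delta_j}Q(t-s)f(s)\,ds\Big\|\le\varepsilon\eta_jQ(t-jT)\quad\text{for }t\ge(j+1)T.
\end{equation}
By Proposition \ref{prop:ML}(1), $x=x_0t^{\lambda-1}+I_0^\mu(g(\cdot,x)+u)$. So $x$ is a mild solution by Lemma \ref{lem:force}. Its values on $F\cap\Delta_j$ are computed at time $jT$ and are applied as the impulses. By uniqueness of mild solutions, the system then follows $x$.

\step2 \emph{The first window.} On $\Delta_0$, Gronwall's inequality gives $\|x(t)\|\le C\|x_0\|t^{\lambda-1}\le C\|x_0\|W_1(t)$. By \eqref{Kbound} and \eqref{doubling}, for $t\ge T$,
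\[
\Big\|\int_0^TQ(t-s)f(s)\,ds\Big\|\le C\|x_0\|Q(t)\le C\|x_0\|W_1(t).
\]

\step3 \emph{The later windows.} Put $w_j=W_1(jT)$. Step 2 and \eqref{each} give
\begin{equation}\label{recursion}
\eta_j\le C_1\|x_0\|w_j+C_1\varepsilon\sum_{l=1}^{j-1}(j-l)^{-1-\mu}\eta_l .
\end{equation}
By \eqref{sum} and \eqref{doubling}, $\sum_{l=1}^{j-1}(j-l)^{-1-\mu}w_l\le C_2w_j$. Choose $\varepsilon\le1/(2C_1C_2)$. Induction then gives $\eta_j\le2C_1\|x_0\|w_j$ for all $j\ge1$. Finally $w_j\le CW_1(t)$ on $\Delta_j$, so \eqref{each} gives \eqref{ML}.
\end{proof}

\begin{remark}
The feedback tolerates disturbances when it is applied through the force $u$. Add to $g$ an unknown measurable term of norm at most $\zeta$. By Gronwall's inequality and \eqref{Kbound}, $x$ and the trace in each window differ from their predicted values by at most $C\zeta$. This adds $C\zeta$ to the right side of \eqref{recursion}. If also $C_1\varepsilon\sum_{l\ge1} l^{-1-\mu}\le1/2$, the same induction gives \eqref{ML} with an additional constant multiple of $\zeta$ on the right.
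\end{remark}

When the growth of the system is small compared with the capacity density, no knowledge of $g$ or of the past is needed. It is enough that each impulse contracts the weighted state:
\begin{equation}\label{passive}
(t-\tau)^{1-\lambda}\|x(t)\|\le q\,(p_i-\tau)^{1-\lambda}\|x(p_i-0)\|,\qquad t\in(p_i,t_{i+1}],\ p_i>\tau .
\end{equation}
For the Caputo derivative the weights are absent.

\begin{theorem}\label{thm:C}
There is $c_*>0$, depending only on $\mu,\nu$, and for each $q\in[0,1)$ there is $M_q$, depending only on $\mu,\nu,q$, such that the following holds. Let Condition \ref{cond} hold, let $r>0$, $a\ge0$, $\gamma>0$, and assume that
\begin{enumerate}[\rm(1)]
\item $g(t,y)\cdot y\le a\|y\|^2$ for all $t,y$;
\item $a+\gamma\le c_*(1-q)\,d_r(F)$;
\item either $q=0$, or $t_{i+1}-p_i\le r$ for all $i$.
\end{enumerate}
Then every mild solution whose impulses satisfy \eqref{passive} obeys \eqref{ML} with overshoot $M_q$ and rate $\gamma$.
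\end{theorem}
\begin{proof}
By Remark \ref{rem:scale} we may take $r=1$, and by translation $\tau=0$. Write $d$ for the value of $d_1(F)$ before the translation, and $W=W_\gamma$. Since $d>0$, every gap is shorter than $1$. By \eqref{interval}, $d<2$. We require $c_*\le1/2$, so that $a,\gamma\le1$.

\step1 \emph{A rough bound.} The function $v_1=\Gamma(\lambda)\|x_0\|W_{-a}$ satisfies $v_1=\|x_0\|t^{\lambda-1}+I_0^\mu(av_1)$, and $t^{1-\lambda}v_1(t)$ is nondecreasing. Using Lemma \ref{lem:comp} on the gaps and \eqref{passive} on $F$, we get $\|x\|\le v_1$ on $(0,\infty)$.

\step2 \emph{A decaying comparison function.} For $j\ge1$ choose $\rho_j$ admissible for $F\cap[j,j+1]$ with $d/2\le\int\rho_j\le2$. Put $\rho=\sum_j\rho_j$ and $Z=Q*(\rho W)$. Let $t\in[j,j+1)$. For $l\in\{j-1,j\}$ with $l\ge1$, the density $\rho_l$ contributes at most $W(l)$ to $Z(t)$, because $Q*\rho_l\le1$. For $l\le j-2$ it contributes at most $2Q(j-1-l)W(l)$. If $j\ge2$, then $\rho_{j-1}$ contributes at least $Q(2)W(t)d/2$. By \eqref{doubling} and \eqref{sum}, there is $C_1$, depending only on $\mu,\nu$, such that
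\[
0\le Z\le C_1W\ \text{ on }(0,\infty),\qquad Z\ge\tfrac12Q(2)\,d\,W\ \text{ on }[2,\infty).
\]
Put $\delta=(1-q)/(2C_1)$ and $v_2=W-\delta Z$. Then
\[
\tfrac{1+q}{2}\,W\le v_2\le W,\qquad v_2=k_\lambda+I_0^\mu f,\qquad f=-\gamma W-\delta\rho W+\delta Z .
\]
Take $c_*=\min\{1/2,\,Q(2)/(4C_1)\}$. By assumption (2), $\delta Z\ge(a+\gamma)W$ on $[2,\infty)$. Hence $f\ge aW\ge av_2$ at all points $t\ge2$ outside $F$.

\step3 \emph{Induction over the intervals.} Convexity and \eqref{doubling} give
\[
0\le-W'(t)\le2W(t/2)/t\le CW(t)/t .
\]
So there is $T_1\ge2$, depending only on $\mu,\nu,q$, such that $qW(s)\le\frac{1+q}2W(t)$ whenever $T_1\le s\le t\le s+1$. Since $a,\gamma\le1$, Step 1 provides $M_q\ge\Gamma(\lambda)$ such that
\begin{equation}\label{goal}
\|x\|\le M_q\|x_0\|v_2
\end{equation}
on $(0,T_1+1]$. A gap that extends beyond $T_1+1$ starts after $T_1$, so Lemma \ref{lem:comp} carries \eqref{goal} across it. On an impulse interval, \eqref{goal} is trivial if $q=0$. If $q>0$ and the interval extends beyond $T_1+1$, then $p_i\ge T_1$, and on this interval
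\[
\|x(t)\|\le q\|x(p_i)\|\le qM_q\|x_0\|W(p_i)\le M_q\|x_0\|v_2(t).
\]
Thus \eqref{goal} holds on $(0,\infty)$, and $v_2\le W$ gives \eqref{ML}.
\end{proof}

\section{Necessity of Positive Capacity Density}
The theorems of this section apply to every impulse law.

\begin{theorem}\label{thm:B}
Let $g$ satisfy Condition \ref{cond} and be independent of $t$, and let $d(F)=0$. If the system \eqref{sys} is Mittag-Leffler stabilizable on $F$, then it is stable without impulses, with the same overshoot and rate.
\end{theorem}
\begin{proof}
Fix $x_0$ and $R>0$. Since $g$ is autonomous, the free solution from $(\tau,x_0)$ is $\xi(\cdot-\tau)$, where $\xi$ is the free solution from $(0,x_0)$. Suppose $\kappa=\Cp(F\cap[s,s+R+1])\le\kappa_0$. Take the initial time given by Lemma \ref{lem:small} and a mild solution that satisfies \eqref{ML}. As $W_\gamma\le k_\lambda$, the lemma applies and gives
\begin{equation}\label{excess}
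\int_0^R\big(\|\xi(t)\|-M\|x_0\|W_\gamma(t)\big)_+dt\le C\kappa\|x_0\|.
\end{equation}
Since $d_{R+1}(F)=0$, we can make $\kappa$ arbitrarily small by the choice of $s$. So the left side vanishes for every $R$. By continuity, $\xi$ satisfies \eqref{ML}.
\end{proof}

\begin{theorem}\label{thm:D}
For every $M>0$ there is $C_M$, depending only on $\mu,\nu,M$, with the following property. If the system with $g(t,y)=ay$, $a\ge0$, is Mittag-Leffler stabilizable on $F$ with overshoot $M$ and rate $\gamma$, then
\[
a+\gamma\le C_M\,d(F).
\]
\end{theorem}
\begin{proof}
By Remark \ref{rem:scale} we may assume that $a+\gamma=1$, and then $L=1$ serves in Condition \ref{cond}. Take $\|x_0\|=1$, so that $\|\xi\|=\Gamma(\lambda)W_{-a}$. One of $a,\gamma$ is at least $1/2$. Hence there is $R>1$, depending only on $\mu,\nu,M$, such that
\[
\Gamma(\lambda)E_{\mu,\lambda}(at^\mu)-ME_{\mu,\lambda}(-\gamma t^\mu)\ge\tfrac12\qquad\text{for }t\ge R-1 .
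\]
The left side of \eqref{excess} is therefore at least $R^{\lambda-1}/2$. So for every $s\ge0$,
\[
\Cp(F\cap[s,s+R+1])\ge\min\{\kappa_0,\,R^{\lambda-1}/(2C)\}.
\]
This bounds $d_{R+1}(F)$, and hence $d(F)$, from below.
\end{proof}

Fix an overshoot $M\ge M_0$, where $M_0$ is the constant of Theorem \ref{thm:C} for $q=0$. For $g(t,y)=ay$ with $a\ge0$, zero impulses attain every rate $\gamma$ with $a+\gamma<c_*d(F)$, and no impulses attain a rate with $a+\gamma>C_Md(F)$. The qualitative results combine as follows.

\begin{corollary}\label{cor:main}
For $0<\mu<1$, $0\le\nu\le1$ and any schedule $F$, the following are equivalent. All systems are understood to satisfy Condition \ref{cond}.
\begin{enumerate}[\rm(1)]
\item $d(F)>0$.
\item Every system is Mittag-Leffler stabilizable on $F$.
\item For some $a>0$, zero impulses on $F$ stabilize every system with $g(t,y)\cdot y\le a\|y\|^2$.
\item Some autonomous system that is not stable without impulses is Mittag-Leffler stabilizable on $F$.
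\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{thm:A} and \ref{thm:C} show that (1) implies (2) and (3). Each of these implies (4), by taking $g(t,y)=ay$ with $a>0$. Theorem \ref{thm:B} shows that (4) implies (1).
\end{proof}

For $\nu>0$ the right side of \eqref{ML} is of order $t^{\lambda-\mu-1}$. The last result shows that this order cannot be improved unless the lengths of the gaps tend to zero.

\begin{proposition}\label{prop:rate}
Let Condition \ref{cond} hold, let $\nu>0$, and suppose that infinitely many gaps have length at least $\ell>0$. Then every mild solution with $x_0\ne0$ satisfies
\[
\limsup_{t\to\infty}\,t^{1+\mu-\lambda}\|x(t)\|>0 .
\]
\end{proposition}
\begin{proof}
Take $\tau=0$ and $\sigma=1+\mu-\lambda\in[\mu,1)$, and suppose that $x(t)=o(t^{-\sigma})$. Let $b=t_i\to\infty$ along the long gaps, and evaluate $x=I_b^\mu(g(\cdot,x)+h_i[x])$ at $b+\ell$. The left side and the term with $g$ are $o(b^{-\sigma})$. In \eqref{memory}, the integral over $(0,b/2)$ is $O(b^{-\mu-\sigma})$, and the integral over $(b/2,b)$ is $o(b^{-\sigma})(t-b)^{-\mu}$. Both contribute $o(b^{-\sigma})$. The last term of \eqref{memory} contributes
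\[
\frac{\Gamma(\lambda)\,\ell^\mu}{\Gamma(\lambda-\mu)\Gamma(1+\mu)}\,x_0\,b^{-\sigma}(1+o(1)),
\]
which is a contradiction.
\end{proof}

\section{Concluding remarks}
When a Hilfer system keeps its memory, the capacity density of the impulse times decides whether impulses can stabilize it uniformly in the initial time. The criterion depends on the order $\mu$ but not on the type $\nu$, so it is the same for the Riemann-Liouville and Caputo derivatives. By Example \ref{ex:power}, impulses of finite total duration can stabilize every globally Lipschitz system with an equilibrium at the origin, while one impulse per unit time may stabilize no unstable autonomous system. By Proposition \ref{prop:rate}, the exponential decay obtained from a moving lower bound is out of reach when $\nu>0$ and the gaps do not shrink to zero.

Two questions remain open. The overshoot in Theorem \ref{thm:A} comes from a compactness argument, and its dependence on $L$ is not explicit. Also, the feedback in that theorem uses $g$. Theorem \ref{thm:C} removes this dependence when the growth is small compared with the capacity density. We do not know whether, on every schedule with $d(F)>0$, one feedback can serve all vector fields with a given large Lipschitz constant.

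\end{document}
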